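\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\Q}{{\mathbf Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\wt}{\widehat\theta}

\begin{document}

\title[Minimax confidence estimation in the whole moderate deviation zone]
{On the exact asymptotics of minimax confidence estimation in the whole zone of moderate deviation probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The smallest probability with which a confidence set $\wt+u\Omega$ can miss a parameter $\theta$ has been studied thoroughly at two extremes. If there are $n$ observations and $u$ has order $n^{-1/2}$, the H\'ajek--Le Cam theorem \cite{ha,le,ib} gives this probability up to a factor $1+o(1)$. If $u$ is fixed, the theory of Bahadur efficiency \cite{bah,kk,pu} describes its logarithm. Between them lies the zone of moderate deviation probabilities
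\begin{equation}\label{zone}
u=u_n\to0,\qquad nu_n^2\to\infty .
\end{equation}
The goal of this paper is to find the minimax noncoverage probability up to a factor $1+o(1)$ in the whole zone (\ref{zone}), and to construct estimators that attain it. We treat a multidimensional parameter, both for an independent sample and for a signal in Gaussian white noise of intensity $\epsilon=n^{-1/2}$.

Logarithmic asymptotics are known in the whole zone \cite{kal,er03,er25,er26}. Sharp local minimax lower bounds were obtained by Ermakov, for independent samples in \cite{er03,er12} and for a signal in white noise in \cite{er13}. They compare the risk with a Gaussian probability and require $nu^{2+\lambda}\to0$, where $0<\lambda\le1$ measures the smoothness of the model. So they stop at $u=o(n^{-1/3})$, however smooth the model is. Sharp tail bounds for median unbiased estimators of a scalar parameter are given in \cite{ak}. Optimal intervals of fixed width for a bounded scalar parameter were found for location families in \cite{zm}, and by a recursive algorithm, among monotone procedures, in \cite{bc}. To our knowledge, the exact asymptotics of the minimax risk beyond $n^{-1/3}$ have not been known for general smooth models, even in dimension one.

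The answer turns out to be spectral. Each parameter point is hardest to tell from two neighbours, at a distance of order $u$. Passing from neighbour to neighbour we obtain chains, and the Chernoff affinities along a chain form a Jacobi matrix. Theorem \ref{t1} states that the normalized minimax risk is the largest eigenvalue of these matrices. It has two consequences. Theorem \ref{t2} is a local asymptotic minimax theorem for the whole zone (\ref{zone}), with a bound that one estimator attains at all points of a neighbourhood. Theorems \ref{t3} and \ref{t4} give the exact asymptotics of the largest noncoverage probability on a fixed parameter set. The constant in these asymptotics passes from $2$ to $1$. This happens at $u\asymp n^{-1/4}$ if the information is least at an interior point. It happens at $u\asymp n^{-1/3}$ if the information is least at an endpoint, and the constant is then given by the first zero of Ramanujan's entire function.

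We assume more smoothness than \cite{er12,er13}. We also assume that $\Omega$ has two nondegenerate nearest boundary points in the Fisher metric. This is always so for a scalar parameter, with or without nuisance parameters, and it is the generic situation in higher dimensions. It excludes the Wald ellipsoid in dimension $d\ge2$, which we do not treat.

Several tools come from earlier work. Our estimator is a multidimensional relative of the likelihood ratio estimators of Huber \cite{hu} and Sievers \cite{si}. Its density is bounded by the tilting method of \cite{fi,sk}. The lower bound pairs parameter points as in the Ziv--Zakai bound \cite{zz}, but the pairing depends on the observations. Principal eigenvalues of differential operators are known to govern the second order term of the minimax quadratic risk \cite{lev,bi}. Here an eigenvalue governs the leading term.

\smallskip
The letters $C,c$ stand for positive constants, a prime denotes transposition, and $\zeta$ is a standard normal vector in $R^d$. Estimators may be randomized. We assume (\ref{zone}) throughout, often omit the index $n$, and write
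$$
A=u\sqrt n .
$$

\section{Bounds of asymptotic efficiency and their attainability}

\subsection{Sharp asymptotics of the weighted minimax risk}

Let $X_1,\dots,X_n$ be independent with law $\PP_\theta$ and positive density $f(x,\theta)$ with respect to a measure $\mu$. Here $\theta\in\Theta$, and $\Theta\subset R^d$ is open. Put $\ell=\ln f$. Denote by $\dot\ell$ and $\ddot\ell$ its gradient and Hessian in $\theta$, and by $I(\theta)$ the Fisher information matrix.

\smallskip
{\bf A1}. The map $\theta\mapsto\PP_\theta$ is one-to-one, $\ell(x,\cdot)$ is infinitely differentiable, and $I(\theta)$ is positive definite. For each compact $K\subset\Theta$ and each $m$ there is $c>0$ such that
$$
\sup_{\theta\in K}\E_\theta e^{cM(X_1)}<\infty,\qquad
M(x)=1+\max_{1\le|j|\le m}\ \sup_{t\in K}|\partial_t^j\ell(x,t)| .
$$

Smooth identifiable subfamilies of regular exponential families with $I(\theta)>0$ satisfy A1, including lattice ones. So does a signal in white noise, $Y=S(\theta)+\epsilon\dot W$, if $S:\Theta\to L_2(0,1)$ is an injective $C^\infty$ immersion. Indeed, for $\epsilon=n^{-1/2}$ the observation $Y$ is a sufficient statistic for $n$ independent observations with unit noise. The moment condition follows from the Sobolev embedding and Fernique's theorem. For other $\epsilon$ the experiment lies between those with $n$ and $n+1$ observations, $n\le\epsilon^{-2}<n+1$, and this changes the bounds below by a factor $1+o(1)$.

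Let $\Omega\ne R^d$ be a closed convex set with nonempty interior and $\Omega=-\Omega$. It may be unbounded. Put
$$
a^2(\theta)=\min_{y\in\partial\Omega}y'I(\theta)y .
$$

{\bf A2}. This minimum is attained only at two points $\pm\omega(\theta)$. Near them $\partial\Omega$ is a $C^\infty$ hypersurface, and the principal curvatures $k_i\ge0$ of $I^{1/2}(\theta)\partial\Omega$ at $I^{1/2}(\theta)\omega(\theta)$ satisfy $a(\theta)k_i<1$.

\smallskip
The last condition says that the minimum is nondegenerate. Hence the set of $\theta$ where A2 holds is open, and $\omega$ and $a$ are locally smooth there. Denote $\kappa(\theta)=\prod_{i=1}^{d-1}(1-a(\theta)k_i)^{-1/2}$. For the slab $\Omega=\{|y_1|\le1\}$, in particular for $d=1$, A2 always holds and $\kappa=1$. For the Euclidean ball it means that the least eigenvalue of $I(\theta)$ is simple.

Let $U\subset\Theta$ be an open set on which A2 holds and $\omega$ is chosen continuously. Let $K\subset U$ be compact. A \emph{profile} is a sequence $w=w_n$ that is bounded in $C^4$ on compact subsets of $U$. We measure risks in the units
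\begin{equation}\label{r}
r_n(\theta)=\frac{\kappa(\theta)}{\sqrt{2\pi}\,A\,a(\theta)}\,e^{-A^2w(\theta)}
\end{equation}
and put
$$
\cR_n(D)=\inf_{\wt}\ \sup_{\theta\in D}\ \frac{\PP_\theta(\wt-\theta\notin u\Omega)}{r_n(\theta)} .
$$
Constant profiles lead to the ordinary minimax problem. For $w=a^2/2$, Laplace's method gives
\begin{equation}\label{gauss}
2r_n(\theta)=(1+o(1))\,\PP\bigl(\zeta\notin AI^{1/2}(\theta)\Omega\bigr).
\end{equation}

Define
\begin{align}
\Delta_u(t,h,s)&=-u^{-2}\ln\int f^{\frac{1+s}2}(x,t+uh)\,f^{\frac{1-s}2}(x,t-uh)\,d\mu(x),\label{Delta}\\
G(t,h,s)&=\Delta_u(t,h,s)-\tfrac{1+s}2\,w(t+uh)-\tfrac{1-s}2\,w(t-uh).\label{G}
\end{align}
By A1, $\Delta_u$ is smooth in $(u,t,h,s)$ near $u=0$, and $\Delta_0=(1-s^2)h'I(t)h/2$. Thus $G=\Delta_0-w(t)+O(u)$ in $C^3$. By A2 and the implicit function theorem, for small $u$ the function $G(t,\cdot,\cdot)$ on $\partial\Omega\times R$ has a unique critical point $(h(t),s(t))$ near $(\omega(t),0)$. It is a maximum in $s$ and a minimum in $h$. Denote the critical value by $g(t)=g[w](t)$. In $C^2$ on a neighbourhood of $K$ we have
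\begin{equation}\label{hsg}
h=\omega+O(u),\qquad s=O(u),\qquad g=a^2/2-w+O(u).
\end{equation}

The pair of points $\theta_\pm(t)=t\pm uh(t)$ will be called a \emph{link} with midpoint $t$ and weight
$$
q(t)=q_n(t)=e^{-A^2g(t)} .
$$
The maps $\theta_\pm$ are $C^1$-close to the identity, so $T=\theta_+\circ\theta_-^{-1}$ is well defined near $K$. A \emph{chain} is a finite sequence $\theta_k=T^k\theta_0$, $0\le k\le N$. Its links have midpoints $t_k=(\theta_{k-1}+\theta_k)/2$. Its Jacobi matrix is
$$
\begin{pmatrix}
0&q(t_1)&&\\
q(t_1)&0&\ddots&\\
&\ddots&\ddots&q(t_N)\\
&&q(t_N)&0
\end{pmatrix}.
$$
Let $\Lambda_n(D)$ be the supremum of the largest eigenvalues of these matrices over all chains in $D$.

Let $D_n\subset K$ be nonempty closed sets. Denote by $D_n^+$ the closed $\delta_n$-neighbourhood of $D_n$, where $\delta_n\le u_n$ and $\sqrt n\,\delta_n\to\infty$.

\smallskip
{\bf A3}. For each $R>0$, the weights $q_n$ are bounded on the $Ru_n$-neighbourhood of $D_n$, uniformly in large $n$.

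\begin{theorem}\label{t1}
Assume {\rm A1--A3}. Then
\begin{equation}\label{main}
\Lambda_n(D_n)\le\cR_n(D_n^+)+o(1),\qquad \cR_n(D_n)\le\Lambda_n(D_n^+)+o(1).
\end{equation}
If $D_n=D$ is a fixed convex set with nonempty interior, then
\begin{equation}\label{main2}
\cR_n(D)=\Lambda_n(D)+o(1).
\end{equation}
\end{theorem}

\noindent
{\bf Remark.} A condition like A3 cannot be avoided. If $q_n$ is unbounded on links whose ends lie in the interior of $D_n$, then $\cR_n(D_n)$ is unbounded. See the end of step 2 in Section \ref{s4}.

\subsection{Local asymptotic minimax theorem for the whole zone}

Define
$$
w^{[0]}=a^2/2,\qquad w^{[k+1]}=w^{[k]}+g[w^{[k]}] .
$$
These functions depend on $u$ but not on $n$.

\begin{theorem}\label{t2}
Assume {\rm A1}, and let {\rm A2} hold at a point $\theta^0$. There exist a closed ball $K$ centred at $\theta^0$ and functions $w_u=w^{[1]}+O(u^4)$, defined near $K$ for all small $u$ and independent of $n$, with the following property. Let $u_n$ be any sequence satisfying {\rm(\ref{zone})}, and let $r_n$ be defined with $w=w_{u_n}$. Then, for any estimators $\wt_n$ and any $C_n\to\infty$ with $C_nu_n\to0$,
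\begin{equation}\label{lam}
\liminf_{n\to\infty}\ \inf_{t\in K}\ \sup_{|\theta-t|\le C_nu_n}
\frac{\PP_\theta(\wt_n-\theta\notin u_n\Omega)}{2r_n(\theta)}\ge1 .
\end{equation}
There exist estimators $\wt_n$ such that
\begin{equation}\label{att}
\limsup_{n\to\infty}\ \sup_{\theta\in K}
\frac{\PP_\theta(\wt_n-\theta\notin u_n\Omega)}{2r_n(\theta)}\le1 .
\end{equation}
If $nu_n^{2k+4}\to0$ for some $k\ge0$, both statements hold with $w=w^{[k]}$, and $K$ may be any compact subset of $U$.
\end{theorem}

Take $k=0$. By (\ref{gauss}), the Gaussian bound, with the information evaluated at the true parameter, is valid and attained when $nu^4\to0$. Further on it must be corrected. For example, consider a signal in white noise with $d=1$ and $\Omega=[-1,1]$. Then $\Delta_u=(1-s^2)\|S(t+uh)-S(t-uh)\|^2/(8u^2)$, and Taylor's formula gives
$$
w_u=\frac I2-u^2\Bigl(\frac13\,I^{1/2}\,\frac{d^2I^{1/2}}{d\theta^2}+\frac16\,\gamma^2I^2\Bigr)+O(u^4),
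$$
where $\gamma$ is the curvature of the curve $S$.

\subsection{Sharp asymptotics of the largest noncoverage probability}

Let $D\subset\Theta$ be compact. Denote
$$
\cR_n^*(D)=\inf_{\wt}\ \sup_{\theta\in D}\PP_\theta(\wt-\theta\notin u\Omega).
$$
Let $\cC(u)$ be the least Chernoff information of two points that the confidence set barely covers:
$$
\cC(u)=\min\Bigl\{\max_{|s|\le1}u^2\Delta_u(t,h,s):\ h\in\partial\Omega,\ t\pm uh\in D\Bigr\}.
$$
For $0<\tau<\infty$, let $\cJ(\tau)$ be the supremum over $x\in R$ of the norm of the Jacobi operator with zero diagonal and off-diagonal entries $e^{-\tau(k+x)^2}$, $k\in\mathbb Z$. A $3\times3$ submatrix and the row sums show that
$$
(1+e^{-2\tau})^{1/2}\le\cJ(\tau)\le1+e^{-\tau/4}.
$$
Put $\cJ(0)=2$ and $\cJ(\infty)=1$.

\begin{theorem}\label{t3}
Assume {\rm A1}. Let $a$ attain its minimum over $D$ only at an interior point $\theta_*$. Let {\rm A2} hold at $\theta_*$, and let the Hessian $\nabla^2a^2(\theta_*)$ be positive definite. If
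$$
nu^4\,\omega'(\theta_*)\,\nabla^2a^2(\theta_*)\,\omega(\theta_*)\to\tau\in[0,\infty],
$$
then
\begin{equation}\label{glob}
\cR_n^*(D)=(1+o(1))\,\cJ(\tau)\,\frac{\kappa(\theta_*)}{a(\theta_*)\,u\sqrt{2\pi n}}\,e^{-n\cC(u)} .
\end{equation}
\end{theorem}

For example, let $\theta$ be a binomial proportion, let $\Omega=[-1,1]$, and let $1/2$ be interior to $D$. If $32nu^4\to\tau$, the minimax noncoverage probability of intervals of width $2u$ is equivalent to
$$
\cJ(\tau)\,\frac{(1-4u^2)^{n/2}}{2u\sqrt{2\pi n}} .
$$

\begin{theorem}\label{t4}
Assume {\rm A1}. Let $d=1$, $\Omega=[-1,1]$, and let $D$ be a nondegenerate interval. Let $I$ attain its minimum over $D$ only at the left endpoint $\theta_*$, with derivative $\dot I(\theta_*)>0$. If $nu^3\dot I(\theta_*)\to\tau\in(0,\infty)$, then
$$
\cR_n^*(D)=(1+o(1))\,\frac{e^{-n\cC(u)}}{u\sqrt{2\pi nI(\theta_*)\,z_1}},
$$
where $z_1$ is the least positive zero of
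\begin{equation}\label{ram}
\sum_{m=0}^\infty\frac{p^{m(m-1)}(-z)^m}{(1-p)(1-p^2)\cdots(1-p^m)},\qquad p=e^{-2\tau}.
\end{equation}
\end{theorem}

Up to a scaling of $z$, (\ref{ram}) is Ramanujan's entire function. Its connection with Jacobi matrices is classical \cite{ai}.

\section{Proofs of Theorems \ref{t2}, \ref{t3} and \ref{t4}}

The three theorems are deduced here from Theorem \ref{t1} and from two facts established in step 3 of Section \ref{s4}. That section does not use the present one.

For Theorem \ref{t2} we need a profile for which all links have weight $1$.

\begin{lemma}\label{l1}
The function $g[w^{[k]}]$ is smooth in $(u,t)$ and is $O(u^{2k+2})$ together with all its derivatives in $t$.
\end{lemma}

\begin{proof}
Smoothness follows from the implicit function theorem. So it suffices to estimate the function itself. For $w=a^2/2$, the function $G$ is unchanged by $(u,s)\mapsto(-u,-s)$. Hence $g[w^{[0]}]$ is even in $u$. It vanishes at $u=0$, so it is $O(u^2)$.

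Let $\varphi=g[w^{[k]}]=O(u^{2k+2})$. The derivative of a critical value with respect to a parameter is the partial derivative at the critical point. Since $s=O(u)$, for $0\le\sigma\le1$ we get
$$
\frac d{d\sigma}\,g[w^{[k]}+\sigma\varphi](t)
=-\tfrac{1+s}2\varphi(t+uh)-\tfrac{1-s}2\varphi(t-uh)=-\varphi(t)+O(u^{2k+4}).
$$
Integration over $\sigma$ completes the induction.
\end{proof}

\begin{lemma}\label{l2}
On a fixed neighbourhood of $\theta^0$ there are smooth functions $w_u$ such that $g[w_u]=0$ and $w_u-w^{[3]}=O(u^4)$ in $C^4$.
\end{lemma}

\begin{proof}
We propagate the solution along the chains. After an affine change of parameter, $\theta^0=0$ and $\omega(0)$ is the first coordinate vector $e_1$. Write $w^*=w^{[3]}$. Let $\|\cdot\|$ be the largest supremum norm of the partial derivatives of orders $0,\dots,4$. Define
$$
B(\theta,h,s)=\frac{2\Delta_u(\theta-uh,h,s)-(1-s)\,w(\theta-2uh)}{1+s},
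$$
so that
\begin{equation}\label{GB}
G(t,h,s)=\tfrac{1+s}2\,\bigl(B(\theta,h,s)-w(\theta)\bigr),\qquad\theta=t+uh .
\end{equation}
For $u=0$ and $w$ close to $a^2/2$, the function $B(\theta,\cdot,\cdot)$ on $\partial\Omega\times R$ has the nondegenerate critical point $h=\omega$, $1+s=\sqrt{2w}/a$. The critical value is
\begin{equation}\label{M0}
(2a-\sqrt{2w})^2/2 .
\end{equation}
Now let $u$ and $|\theta|$ be small. Suppose that $\|w-w^*\|\le u$ on the ball $\mathcal N_\theta$ with centre $\theta-2ue_1$ and radius $u/2$. Then $B(\theta,\cdot,\cdot)$ has a unique critical point near $(\omega(\theta),0)$. Denote the critical value by $(\cM w)(\theta)$. It depends only on the restriction of $w$ to $\mathcal N_\theta$. We need three properties of $\cM$.

(a) \emph{If $w=\cM w$ on a ball, then $g[w]=0$ on any smaller concentric ball for small $u$.} Indeed, $B-w$ and all its first derivatives in $(\theta,h,s)$ vanish at the critical point. By (\ref{GB}), so do $G$ and its first derivatives. Thus $g(t)=0$ at $t=\theta-uh$. This point depends continuously on $\theta$ and is within $O(u)$ of it, so such points cover the smaller ball.

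(b) \emph{$\|\cM w^*-w^*\|\le Cu^8$.} By Lemma \ref{l1}, for $w=w^*$ the function $G$ and all its first derivatives are $O(u^8)$ at $(t,h(t),s(t))$. By (\ref{GB}), the same holds for $B-w^*$. Nondegeneracy gives $\cM w^*-w^*=O(u^8)$. This difference is smooth in $(u,\theta)$, so its derivatives in $\theta$ obey the same bound.

(c) \emph{The derivatives of orders $0,\dots,4$ of $\cM w-\cM w^*$ at $\theta$ are at most $(1+Cu)\|w-w^*\|$ in modulus, the norm being taken over $\mathcal N_\theta$.} To see this, let $e$ be the vector of the derivatives of orders $0,\dots,4$ of $w-w^*$ at the point $\theta-2uh$, where $(h,s)$ is the critical point. The derivatives of $B$ of order at most $4$ are smooth functions of $(u,\theta,h,s,e)$. The critical point equations therefore determine $(h,s)$ as a smooth function of $(u,\theta,e)$. The derivatives of order at most $4$ of a nondegenerate critical value are smooth functions of the derivatives of $B$ of order at most $4$. Hence the vector to be estimated equals $E(u,\theta,e)$, where $E$ is smooth and $E(u,\theta,0)=0$. For $u=0$ the operator $\cM$ is given by (\ref{M0}), and its linearization at $w=a^2/2$ is multiplication by $-1$. So $\partial_eE(0,\theta,0)=-\Id$. In the maximum norm we get $|E|\le(1+Cu+C|e|)|e|$, which proves (c).

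Write $x=(x_1,x_\perp)$. Fix a small $\rho>0$ and consider the sets
$$
\Pi=\{x:\ x_1\ge-2\rho,\ |x_\perp|\le\rho-x_1\},\qquad \Pi_j=\Pi\cap\{x_1\le-\rho+ju\}.
$$
If $x\in\Pi_{j+1}\setminus\Pi_0$, then $\mathcal N_x\subset\Pi_j$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $w=w^*$ on $\Pi_0$, and define $w$ successively on $\Pi_1,\Pi_2,\dots$ by
$$
w(x)=w^*(x)+\chi\bigl((x_1+\rho)/u\bigr)\,(\cM w-w^*)(x).
$$
This function is smooth. Let $\varepsilon_j=\|w-w^*\|$ on $\Pi_j$. On $\Pi_1\setminus\Pi_0$ we have $\cM w=\cM w^*$, so (b) gives $\varepsilon_1\le Cu^4$. Outside $\Pi_1$ the cutoff equals $1$. So (b) and (c) give
$$
\varepsilon_{j+1}\le(1+Cu)\varepsilon_j+Cu^8,\qquad j\ge1,
$$
as long as $\varepsilon_j\le u$. There are $O(1/u)$ steps. Therefore $\varepsilon_j\le Cu^4\le u$ at all of them, and the construction continues through $\Pi$. On the ball $|x|\le\rho/2$ we have $w=\cM w$, and (a) applies.
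\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{l1}, $w^{[3]}=w^{[1]}+O(u^4)$. For the profile of Lemma \ref{l2} we have $q\equiv1$ near $K$. For $w=w^{[k]}$ and $nu^{2k+4}\to0$, Lemma \ref{l1} gives $q\to1$ uniformly near $K$. In both cases A3 holds and $\Lambda_n(K^+)\le2+o(1)$. Thus (\ref{att}) follows from the second inequality in (\ref{main}).

Let $t_n\in K$ be arbitrary, and let $D_n$ be the ball with centre $t_n$ and radius $(C_n-1)u_n$. It contains a chain with $N_n\to\infty$ links. Hence
$$
\Lambda_n(D_n)\ge(2+o(1))\cos\frac\pi{N_n+2}\to2 .
$$
The first inequality in (\ref{main}), applied in a slightly larger compact set, gives (\ref{lam}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By A1, the Chernoff information of two points of $D$ is at least $c$ times their squared distance. Also, $\max_s\Delta_u\to h'I(t)h/2$ uniformly for bounded $h$. Hence $\cC(u)/u^2\to a^2(\theta_*)/2$, and the pairs $(t,h)$ attaining $\cC(u)$ approach $(\theta_*,\pm\omega(\theta_*))$.

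Take the constant profile $w=\cC(u)/u^2$. Let $K$ be the ball with centre $\theta_*$ and a small radius $3\rho$. Then $g\ge0$ near $K$, so A3 holds. Moreover, $g(t_u)=0$ at a point $t_u\to\theta_*$. Write $\omega=\omega(\theta_*)$ and $\mathsf H=\nabla^2a^2(\theta_*)$. By (\ref{hsg}), $g(t)\ge c|t-t_u|^2$ on $K$, and for bounded $y$
$$
A^2g(t_u+uy)=(1+o(1))\,nu^4\,y'\mathsf Hy/4 .
$$
Near $\theta_*$, consecutive midpoints of a chain differ by $2u\omega+o(u)$.

We claim that $\Lambda_n(K)\to\cJ(\tau)$. Note that deleting links of weight at most $\varepsilon$ changes the largest eigenvalue by at most $2\varepsilon$.

If $\tau=0$, all weights are at most $1$. A chain of any fixed length with a link at $t_u$ has weights tending to $1$. So the limit is $2$.

If $\tau=\infty$, the link at $t_u$ has weight $1$. Of any two consecutive links, one has weight at most $e^{-cnu^4}$. So the limit is $1$.

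Let $0<\tau<\infty$. Delete the links with $|t-t_u|>Ru$, whose weights are at most $e^{-cR^2}$. The remaining pieces have bounded length, and their weights are
$$
\exp\{-nu^4(y+2k\omega)'\mathsf H(y+2k\omega)/4\}+o(1)
$$
for some bounded $y$. Replacing $y$ by its $\mathsf H$-orthogonal projection $2x\omega$ on the line $R\omega$ can only increase these expressions. They then become $e^{-\tau(k+x)^2}+o(1)$. Every $x$ is realized by the chain with a link at $t_u+2xu\omega$. Letting $R\to\infty$ proves the claim.

On $K$ the ratio $\kappa/a$ varies by a factor $1+O(\rho)$. So (\ref{main2}) shows that $\cR_n^*(K)$ equals the right side of (\ref{glob}) up to a factor $1+O(\rho)+o(1)$. Since $K\subset D$, this gives the lower bound.

For the upper bound take a preliminary estimator $\widetilde\theta$ satisfying (\ref{pilot}) on $D$. If $|\widetilde\theta-\theta_*|\le2\rho$, use an asymptotically minimax estimator for $K$. Otherwise use the estimator in (\ref{rough}). Outside an event of probability $Ce^{-cn}$, the first is used only if $\theta\in K$, and the second only if $|\theta-\theta_*|\ge\rho$. In the latter case $a^2(\theta)\ge a^2(\theta_*)+c$, so the bound (\ref{rough}) is negligible compared with (\ref{glob}). It remains to let $\rho\to0$.
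\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Take again $w=\cC(u)/u^2$. By (\ref{hsg}), $g$ increases near $\theta_*$, with derivative $\dot I/2+O(u)$. The minimum $\cC(u)$ is attained by the leftmost link in $D$, so $g(\theta_*+u)=0$. For bounded $y$ we get
$$
q(\theta_*+u+2uy)=e^{-\tau y}+o(1),
$$
and $q$ decreases at least exponentially in $y$ on a fixed right neighbourhood of $\theta_*$. Thus A3 holds there. Choose $\delta_n=o(u)$. Apply the first inequality in (\ref{main}) to $[\theta_*+\delta_n,\theta_*+2\rho]$ and the second to $K=[\theta_*,\theta_*+3\rho]$. We obtain $\cR_n(K)\to\|J\|$, where $J$ is the Jacobi operator with zero diagonal and off-diagonal entries $e^{-\tau k}$, $k\ge0$. We pass from $K$ to $D$ as in the previous proof.

Let $J_N$ be the section of $J$ with $N$ links. Expanding the determinant gives
$$
\det(\Id-\sqrt z\,J_N)=\sum_m(-z)^m\sum p^{k_1+\dots+k_m},
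$$
where the inner sum is over $0\le k_i<N$ with $k_{i+1}\ge k_i+2$. As $N\to\infty$, this converges to (\ref{ram}) locally uniformly. All zeros of these polynomials are positive, and the least is $\|J_N\|^{-2}$. By Hurwitz's theorem, $\|J\|=z_1^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s4}

The proof has six steps. Step 1 describes a single link, and step 2 proves the lower bound. Steps 3--5 construct the estimator and bound its risk. Step 6 gives (\ref{main2}). Below, $M$ is the function from A1 for $m=5$ and a compact neighbourhood of $K$.

\smallskip
{\bf 1. Properties of a link.} For a link with midpoint $t$, write $h,s,\theta_\pm$ for $h(t),s(t),\theta_\pm(t)$. Put $\ell_\pm=\ell(\cdot,\theta_\pm)$ and $w_\pm=w(\theta_\pm)$. Let $\Q_t$ be the probability measure whose density is proportional to the integrand in (\ref{Delta}). Since $d\Q_t/d\PP_t=1+O(uMe^{CuM})$, the means under $\Q_t$ and $\PP_t$ of functions dominated by a power of $M$ differ by $O(u)$. Define
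\begin{align*}
\psi_1(\cdot,t)&=\frac{\ell_+-\ell_-+u^2(w_+-w_-)}{2u},\qquad
\psi_0(\cdot,t)=\dot\ell(\cdot,t)-\E_{\Q_t}\dot\ell(\cdot,t),\\
\psi&=\psi_0+\frac h{|h|^2}\,(\psi_1-h'\psi_0).
\end{align*}
The equation $\partial_sG=0$ says that $\E_{\Q_t}\psi_1=0$. Hence
\begin{equation}\label{psi1}
h'\psi=\psi_1,\qquad\E_{\Q_t}\psi(\cdot,t)=0 .
\end{equation}
Taylor's formula gives $\psi_1-h'\dot\ell(\cdot,t)=O(u^2M)$ and $\E_{\Q_t}\dot\ell(\cdot,t)=usI(t)h+O(u^2)$, in both cases with two derivatives in $t$. By (\ref{hsg}),
\begin{equation}\label{psi2}
|\partial_t^j(\psi-\dot\ell)|\le Cu^2M,\qquad|j|\le2 .
\end{equation}

Denote $p_\pm=\E_{\Q_t}\dot\ell(\cdot,\theta_\pm)+u^2\nabla w(\theta_\pm)$ and $\nu=\partial_hG/(1-s^2)$. Then $\nu=I(t)h+O(u)$. Since $h$ is critical, $\nu$ is an outer normal to $\partial\Omega$ at $h$, and $\nabla g=\partial_tG$. Differentiation of (\ref{G}) gives
$$
\tfrac{1+s}2p_++\tfrac{1-s}2p_-=-u^2\nabla g,\qquad
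\tfrac{1+s}2p_+-\tfrac{1-s}2p_-=-u(1-s^2)\nu .
$$
Therefore
\begin{equation}\label{p}
p_\pm=\mp u(1\mp s)\nu+O(u^2|\nabla g|).
\end{equation}

The following version of Glaeser's inequality \cite{gl} shows that the error term in (\ref{p}) is negligible on all links that matter. This is why no restriction on the rate of $u$ appears. Denote $\lambda=A^2g=-\ln q$.

\begin{lemma}\label{l3}
For each $R$, on the $Ru$-neighbourhood of $D_n$ we have
\begin{equation}\label{gla}
A^2u^2|\nabla g|^2=n^{-1}|\nabla\lambda|^2\le Cu(\lambda+C),\qquad|\nabla q|\le C\sqrt{nu}.
\end{equation}
\end{lemma}

\begin{proof}
By A3, $\lambda+C\ge0$ on the ball of radius $u$ about the given point $t$. The first and second derivatives of $\lambda$ are bounded by $C_1nu^2$. Move from $t$ against the gradient by the distance $|\nabla\lambda(t)|/(C_1nu)\le u$. Taylor's formula gives
$$
0\le\lambda(t)+C-\frac{|\nabla\lambda(t)|^2}{C_1nu}\Bigl(1-\frac u2\Bigr).
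$$
This is the first inequality. The second follows from $|\nabla q|=e^{-\lambda}|\nabla\lambda|$.
\end{proof}

{\bf 2. The lower bound.} It suffices to consider chains of bounded length. Indeed, evaluate the quadratic form of a chain at a nonnegative top eigenvector, and delete the links in the residue class modulo $N+1$ that contributes least. Only chains with at most $N$ links remain. Hence
\begin{equation}\label{short}
\Lambda_n^{(N)}(D)\ge\frac N{N+1}\,\Lambda_n(D),
\end{equation}
where $\Lambda_n^{(N)}$ is the supremum over such chains. By A3, $\Lambda_n(D_n^+)$ is bounded.

Take arbitrary estimators $\wt$ and chains $\theta_0,\dots,\theta_N$ in $D_n$. Passing to a subsequence, we may assume that $N$ is fixed, $\theta_0\to\bar\theta$ and $q(t_k)\to q_k$. After a linear change of parameter, $I(\bar\theta)=\Id$. Write $a,\kappa$ for $a(\bar\theta),\kappa(\bar\theta)$. Let $\cR$ be the supremum over $D_n^+$ of the normalized risk of $\wt$. It is enough to prove that
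\begin{equation}\label{goal}
\liminf\cR\ge2\sum_{k=1}^Nq_kv_{k-1}v_k
\end{equation}
whenever $v_k>0$ and $\sum v_k^2=1$.

Put $Z(\theta)=A^2w(\theta)+\sum_i\ell(X_i,\theta)$. Let $B_L$ be the ball $|x|\le L$, and $|B_L|$ its volume. Denote by $m(\theta)$ the conditional probability, given the sample, that $\wt-\theta\notin u\Omega$. The points $\theta_{k,x}=\theta_k+x/\sqrt n$, $x\in B_L$, lie in $D_n^+$ for large $n$. Hence
\begin{equation}\label{bayes}
|B_L|\,\cR\ge(1+o(1))\,\frac{\sqrt{2\pi}Aa}\kappa\sum_{k=0}^Nv_k^2\int_{B_L}\int m(\theta_{k,x})\,e^{Z(\theta_{k,x})}\,d\mu^n\,dx .
\end{equation}

Fix a link with $q_k>0$. Write $t=t_k$, $\theta_-=\theta_{k-1}$, $\theta_+=\theta_k$, $\Q=\Q_t^{\otimes n}$ and
$$
\xi=\xi_k=n^{-1/2}\sum_i\psi(X_i,t_k).
$$
By (\ref{psi1}), $Z(\theta_+)-Z(\theta_-)=2Ah'\xi$. So the definition of $G$ gives the exact identity
\begin{equation}\label{exact}
e^{Z(\theta_\pm)}=q(t)\,\frac{d\Q}{d\mu^n}\,e^{\pm(1\mp s)Ah'\xi}.
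\end{equation}
Under $\Q$, the vector $\xi$ is asymptotically standard normal. By Taylor's formula and (\ref{psi2}), uniformly in $x\in B_L$,
\begin{equation}\label{lan}
Z(\theta_\pm+x/\sqrt n)-Z(\theta_\pm)=\sqrt n\,p_\pm'x+x'\xi-|x|^2/2+o_\Q(1).
\end{equation}
Since $\lambda(t)$ is bounded, (\ref{p}) and (\ref{gla}) give $\sqrt n\,p_\pm=\mp(1\mp s)A\nu+o(1)$. For $j\ne k$, the mean of $\psi(\cdot,t_j)$ under $\Q_t$ is $-I(t)(t_j-t)+O(u^2)$, which has exact order $u$. So $|\xi_j|\to\infty$ in $\Q$-probability.

Fix $R<L-1$. Let $\mathcal E_k$ be the event that $|\xi_k|\le L-R-1$, that $|\xi_j|>L$ for all $j\ne k$, and that the remainders in (\ref{lan}) are at most $\varepsilon_n$. Here $\varepsilon_n\to0$ sufficiently slowly. These events are disjoint, and
\begin{equation}\label{vol}
\E_\Q\bigl[e^{|\xi|^2/2};\,\mathcal E_k\bigr]\to(2\pi)^{-d/2}|B_{L-R-1}| .
\end{equation}

On $\mathcal E_k$ put $z=\xi+\nu\,(h-\nu)'\xi/|\nu|^2$. Then $\nu'z=h'\xi$, and $z=\xi+o(1)$ because $h-\nu\to0$. At the end $\theta_\pm$ use the coordinates
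$$
x=z\pm y,\qquad y=\eta+\frac{\sigma\nu}{A|\nu|^2},\qquad\eta\perp\nu .
$$
We have $dx=d\eta\,d\sigma/(A|\nu|)$ and $|\nu|\to a$. For $|\eta|\le R$ and bounded $\sigma$, the point $x$ lies in $B_L$, and (\ref{exact}) and (\ref{lan}) give
\begin{equation}\label{dens}
e^{Z(\theta_\pm+x/\sqrt n)}=(1+o(1))\,q_k\,\frac{d\Q}{d\mu^n}\,e^{|\xi|^2/2}\,e^{-\sigma-|\eta|^2/2}.
\end{equation}
In the same range, $h+y/A\notin\Omega$ if and only if $\sigma>\phi(\eta)$. Here $\phi(\eta)=-a\,{\rm II}(\eta)/2+o(1)$, and ${\rm II}\ge0$ is the second fundamental form of $\partial\Omega$ at $h$.

For $|\tau|\le R$, let $y^\pm$ have the same $\eta$ and have $\sigma=\phi(\eta)+n^{-1}\pm\tau$. Half the difference of the points
$$
\theta_++(z+y^+)/\sqrt n\qquad\text{and}\qquad\theta_-+(z-y^-)/\sqrt n
$$
equals $u\bigl(h+(y^++y^-)/(2A)\bigr)$, which is outside $u\Omega$. Since $\Omega$ is convex and symmetric, no translate of $u\Omega$ contains both points. So the values of $m$ at these points add up to at least $1$.

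By (\ref{vol}) and (\ref{dens}), the contribution of $\mathcal E_k$ to the terms $k-1$ and $k$ of (\ref{bayes}) is asymptotically at least
$$
\frac{q_k|B_{L-R-1}|}{(2\pi)^{(d-1)/2}\kappa}\int_{|\eta|\le R}e^{(a\,{\rm II}(\eta)-|\eta|^2)/2}\,d\eta
\int_{-R}^R\min(v_k^2e^{-\tau},v_{k-1}^2e^{\tau})\,d\tau ,
$$
where ${\rm II}$ is now taken at $\omega(\bar\theta)$. As $R\to\infty$, the two integrals tend to $(2\pi)^{(d-1)/2}\kappa$ and $2v_{k-1}v_k$. The events $\mathcal E_k$ are disjoint, so the contributions add. Letting $L\to\infty$ and then $R\to\infty$, we get (\ref{goal}). This proves the first inequality in (\ref{main}).

The remark after Theorem \ref{t1} also follows from (\ref{exact}). Move the ends of a link apart by an arbitrarily small amount. The Berry--Esseen inequality and $n^{-1/2}=o(1/A)$ give
$$
\cR_n(D_n)\ge cA\int\min_\pm e^{Z(\theta_\pm)}d\mu^n\ge cA\,q(t)\,\Q(A|h'\xi|\le1)\ge c\,q(t).
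$$

{\bf 3. The estimator.} In this step $K\subset\Theta$ is any compact set, and A2 is not used. Let $\psi$ be any function satisfying (\ref{psi2}) on a fixed neighbourhood of $K$. Let $b(t)$ be a vector function on this neighbourhood with
\begin{equation}\label{b}
|b|\le C,\qquad|\partial_tb|=o(\sqrt n).
\end{equation}

For each $\rho>0$ there is an estimator $\widetilde\theta\in K$ with
\begin{equation}\label{pilot}
\sup_{\theta\in K}\PP_\theta(|\widetilde\theta-\theta|>\rho)\le Ce^{-cn}.
\end{equation}
Indeed, by identifiability and compactness there are finitely many sets such that, for any two points of $K$ at distance at least $\rho$, the probabilities of one of these sets differ by at least $c$. Fit these probabilities to the empirical frequencies by minimum distance, and apply Hoeffding's inequality.

Fix a small $\rho$. Let $\zeta$ be independent of the sample, and consider the equation
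\begin{equation}\label{est}
\Psi(t)+u^{-1/2}\zeta=0,\qquad\Psi(t)=\sum_i\psi(X_i,t)+u^{-1}b(t).
\end{equation}
Let $\wt$ be a measurably chosen root in the ball $|t-\widetilde\theta|\le2\rho$. If there is none, put $\wt=\widetilde\theta$. The noise term only serves to smooth the distribution of $\Psi$, which may be discrete.

By A1, outside an event of probability $Ce^{-cn}$, the left side of (\ref{est}) equals $n(-I(\theta)(t-\theta)+O(\rho^2))$ on the sphere $|t-\theta|=\rho$. By Brouwer's theorem it has a root inside this sphere. Thus, outside an event of probability $Ce^{-cn}$, the estimator is a root of (\ref{est}) within $3\rho$ of $\theta$.

Fix $\theta\in K$ and write $I=I(\theta)$. For small $|t-\theta|$ and $|\alpha|$ put $\Gamma(t,\alpha)=\ln\E_\theta e^{\alpha'\psi(X_1,t)}$. By (\ref{psi2}), we have $\Gamma(t,0)=0$, $\Gamma_\alpha(\theta,0)=O(u^2)$, and
$$
\Gamma_{\alpha\alpha}=I+O(\varepsilon),\qquad\Gamma_{\alpha t}=-I+O(\varepsilon),\qquad\Gamma_{tt}=O(\varepsilon),\qquad\varepsilon=|t-\theta|+|\alpha|+u .
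$$
So, for $|t-\theta|\le3\rho$, the function $\Gamma(t,\cdot)$ has a unique minimum, at a point
\begin{equation}\label{alpha}
\alpha(t)=t-\theta+O(|t-\theta|^2+u^2).
\end{equation}
Put
$$
F(y)=-u^{-2}\,\Gamma\bigl(\theta+uy,\alpha(\theta+uy)\bigr).
$$
Then $\nabla F=-u^{-1}\Gamma_t$ and $\nabla^2F=\Gamma_{t\alpha}\Gamma_{\alpha\alpha}^{-1}\Gamma_{\alpha t}-\Gamma_{tt}$. Hence
\begin{equation}\label{F}
F(0)=O(u^2),\qquad\nabla F(0)=O(u),\qquad\nabla^2F(y)=I+O(u+u|y|).
\end{equation}
In particular, $F\to y'Iy/2$ in $C^2$ on bounded sets. If $\rho$ is small, then $F(y)\ge c|y|^2$ on the set
$$
\mathcal Y=\{y\notin\Omega:\ u|y|\le3\rho\}.
$$

Denote by $\varphi$ the density of $u^{-1/2}\zeta$.

\begin{lemma}\label{l4}
Let $W$ be the sum of $n$ independent identically distributed centred vectors, each with covariance matrix $\Sigma\ge c\,\Id$ and third absolute moment at most $C$. Then, uniformly over such laws,
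$$
\sup_y\E\varphi(W-y)\le(1+o(1))(2\pi n)^{-d/2}(\det\Sigma)^{-1/2}.
$$
\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of one summand. The left side is at most
$$
(2\pi)^{-d}\int|\phi(x)|^ne^{-|x|^2/(2u)}dx .
$$
On a fixed ball $|x|\le c_0$ we have $|\phi(x)|\le e^{-c|x|^2}$. By the usual expansion of $\phi$, this ball contributes at most the stated bound.

Take a continuous function $k\ge0$ supported in this ball, with $k(0)>0$ and with nonnegative Fourier transform. Let $m\in\{n-1,n\}$ be even. Then $|\phi|^m$ is a characteristic function. So, for every $x_0$,
$$
\int k(x-x_0)|\phi(x)|^m\,dx\le\int k(x)|\phi(x)|^m\,dx\le Cn^{-d/2}.
$$
Hence the integral of $|\phi|^n$ over any ball of a fixed small radius is $O(n^{-d/2})$. Covering $\{|x|>c_0\}$ by such balls, we see that this region contributes $O(n^{-d/2}e^{-c/u})$.
\end{proof}

\begin{lemma}\label{l5}
Uniformly in $\theta\in K$,
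\begin{multline}\label{risk}
\PP_\theta(\wt-\theta\notin u\Omega)\le Ce^{-cn}+(1+o(1))\Bigl(\frac{A^2}{2\pi}\Bigr)^{d/2}(\det I)^{1/2}\\
\times\int_{\mathcal Y}\exp\bigl\{-A^2F(y)+y'b(\theta+uy)+Cu(1+|y|^2)\bigr\}\,dy .
\end{multline}
\end{lemma}

\begin{proof}
Apply the area formula conditionally on the sample. The probability that (\ref{est}) has a root in $\theta+u\mathcal Y$ is at most
$$
\int_{\theta+u\mathcal Y}\E_\theta\bigl[\varphi(\Psi(t))\,|\det\partial_t\Psi(t)|\bigr]\,dt .
$$
Fix $t=\theta+uy$, and write $\alpha=\alpha(t)$, $b=b(t)$ and $W=\sum_i\psi(X_i,t)$. Let $\widetilde\E$ be the expectation for independent observations whose law has density $e^{\alpha'\psi-\Gamma}$ with respect to $\PP_\theta$. Since $e^{-\alpha'x}\varphi(x)=e^{|\alpha|^2/(2u)}\varphi(x+\alpha/u)$, the integrand equals
$$
\exp\Bigl\{-A^2F(y)+\frac{\alpha'b}u+\frac{|\alpha|^2}{2u}\Bigr\}\,
\widetilde\E\Bigl[\varphi\Bigl(W+\frac{b+\alpha}u\Bigr)|\det\partial_t\Psi(t)|\Bigr].
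$$
Under the new law, $\psi(X_1,t)$ is centred with covariance matrix $I+O(u+u|y|)$, and $\widetilde\E\partial_t\psi=-I+O(u+u|y|)$. All moments of $M$ are bounded. So $n^{-1}\sum_i\partial_t\psi(X_i,t)$ is within $n^{-1/4}$ of its mean, except on an event whose probability is smaller than any power of $1/n$. This event is negligible, by $\varphi\le1$ and the Cauchy--Schwarz inequality. Also, $u^{-1}\partial_tb=o(n)$. By Lemma \ref{l4}, the last expectation is at most
$$
(1+o(1)+Cu|y|)\,(n/2\pi)^{d/2}(\det I)^{1/2}.
$$
Finally, (\ref{alpha}) gives $\alpha'b/u+|\alpha|^2/(2u)\le y'b+Cu(1+|y|^2)$. Since $dt=u^d\,dy$, we get (\ref{risk}).
\end{proof}

For $\psi=\dot\ell$ and $b=0$, relations (\ref{F}) and (\ref{risk}) give the rough bound
\begin{equation}\label{rough}
\PP_\theta(\wt-\theta\notin u\Omega)\le\exp\{-A^2(a^2(\theta)/2-o(1))\},
\end{equation}
uniformly in $\theta\in K$.

\smallskip
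{\bf 4. Choice of the shift $b$.} We return to the setting of Theorem \ref{t1} and to the function $\psi$ of step 1. Denote by $t^\pm=t^\pm(\theta)$ the midpoint of the link joining $\theta$ and $T^{\pm1}\theta$. Write $\Lambda=\Lambda_n(D_n^+)$ and fix $\beta\in(0,1)$. We shall construct a function $v$ with
\begin{equation}\label{v1}
\beta\le v\le C(\beta),\qquad|\nabla v|=o(\sqrt n),
\end{equation}
such that
\begin{equation}\label{v2}
\sum_\pm q(t^\pm)\,v(T^{\pm1}\theta)\le(\Lambda+C\beta)\,v(\theta),\qquad\theta\in D_n,
\end{equation}
where the last constant $C$ does not depend on $\beta$.

Let $0\le\chi\le1$ be a smooth function that equals $1$ on $D_n$, vanishes outside $D_n^+$, and has $|\nabla\chi|\le C/\delta_n=o(\sqrt n)$. Define an operator $J$ by
$$
(JV)(\theta)=\sum_\pm q(t^\pm)\,\chi(\theta)\,\chi(T^{\pm1}\theta)\,V(T^{\pm1}\theta).
$$
The value $(J^k1)(\theta)$ is computed from a Jacobi matrix on the $2k+1$ points $T^j\theta$, $|j|\le k$. This matrix is dominated entrywise by a direct sum of matrices of chains in $D_n^+$, so its norm is at most $\Lambda$. Hence $J^k1\le\sqrt{2k+1}\,\Lambda^k$.

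Since $\Lambda$ is bounded, there is $N$, independent of $n$, such that $J^N1\le(\Lambda+\beta)^N$. Put
$$
V=\sum_{k=0}^{N-1}(\Lambda+\beta)^{-k}J^k1,\qquad v=\chi V+\beta .
$$
Then $V\ge1$ and $JV\le(\Lambda+\beta)V$. By (\ref{gla}), the coefficients of $J$ are bounded and have gradients $o(\sqrt n)$. This gives (\ref{v1}). For $\theta\in D_n$ the left side of (\ref{v2}) equals $JV(\theta)+\beta\sum_\pm q(t^\pm)$, and $v(\theta)\ge V(\theta)\ge1$. This gives (\ref{v2}).

Now set
$$
b(t)=\frac{h(t)}{|h(t)|^2}\,\ln\frac{v(\theta_+(t))}{v(\theta_-(t))} .
$$
By (\ref{v1}), this function satisfies (\ref{b}).

\smallskip
{\bf 5. The upper bound.} Let $\theta\in D_n$. All estimates below are uniform in $\theta$. By A2 and (\ref{F}), the restriction of $F$ to $\partial\Omega$ has nondegenerate local minima at points $y^\pm=\pm\omega(\theta)+o(1)$. We evaluate (\ref{risk}) by Laplace's method.

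On $\mathcal Y$, outside small fixed neighbourhoods of $\pm\omega(\theta)$, we have $F(y)\ge F(y^\pm)+c(1+|y|^2)$. So this part of the integral is negligible. Near $y^\pm$, use a tangential coordinate $\eta/A$ on $\partial\Omega$ and the distance $\sigma/A^2$ from $\partial\Omega$. Then $A^2(F(y)-F(y^\pm))\ge c(|\eta|^2+\sigma)$. For bounded $\eta$ and $\sigma$ this expression differs by $o(1)$ from the corresponding one for $y'Iy/2$. In the same range $u|y-y^\pm|=O(n^{-1/2})$, so $y'b(\theta+uy)$ varies by $o(1)$, by (\ref{b}). By dominated convergence, each of the two points produces the same factor $\kappa/(\sqrt{2\pi}Aa)$ as in (\ref{gauss}). Since $e^{-cn}=o(r_n)$, we obtain
\begin{multline}\label{lap}
\frac{\PP_\theta(\wt-\theta\notin u\Omega)}{r_n(\theta)}\\
\le(1+o(1))\sum_\pm\exp\bigl\{-A^2(F(y^\pm)-w(\theta))+(y^\pm)'b(\theta+uy^\pm)\bigr\}+o(1).
\end{multline}

Consider the term with the plus sign and the link with midpoint $t=t^+$. Then $\theta=\theta_-$ and $t=\theta+uh$. Tilting $\PP_\theta$ by $\alpha=u(1+s)h$ gives exactly $\Q_t$. By (\ref{psi1}), $\psi$ is centred under this law, so $\alpha=\alpha(t)$. Computing $\Gamma$ at this point, we get
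\begin{equation}\label{Fh}
F(h)=\Delta_u(t,h,s)-\tfrac{1+s}2(w_+-w_-)=g(t)+w(\theta).
\end{equation}
Let $\dot h$ be the Jacobian matrix of $h(t)$. Since $h(t)$ stays on $\partial\Omega$, we have $\dot h'\nu=0$. Using $\nabla F=-u^{-1}\Gamma_t$, (\ref{psi1}) and (\ref{p}), we get
\begin{align*}
\nabla F(h)&=-(1+s)\,\E_{\Q_t}\nabla_t\psi_1
=-\frac{1+s}{2u}\bigl(p_+-p_-+u\,\dot h'(p_++p_-)\bigr)\\
&=(1+s)\nu+O(u|\nabla g(t)|).
\end{align*}
So the gradient of $F$ along $\partial\Omega$ at $h$ is $O(u|\nabla g(t)|)$. The Hessian of this restriction is uniformly positive definite near $\omega(\theta)$. Together with (\ref{gla}) and (\ref{Fh}), this gives
$$
A^2|y^+-h|^2\le Cu(\lambda(t)+C),\qquad
A^2(F(y^+)-w(\theta))\ge\lambda(t)-Cu(\lambda(t)+C).
$$

If $\lambda(t)>u^{-1/2}$, the term under consideration is $o(1)$. Otherwise both error terms are $o(1)$. Then, by (\ref{b}),
$$
(y^+)'b(\theta+uy^+)=h'b(t)+o(1)=\ln\frac{v(T\theta)}{v(\theta)}+o(1).
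$$
In both cases the term is at most $q(t^+)v(T\theta)/v(\theta)+o(1)$.

The term with the minus sign is treated in the same way, with $t=t^-$, $y=-h$ and $\alpha=-u(1-s)h$. It is at most $q(t^-)v(T^{-1}\theta)/v(\theta)+o(1)$. By (\ref{v2}), the right side of (\ref{lap}) is at most $\Lambda+C\beta+o(1)$. Since $\beta$ is arbitrary, the second inequality in (\ref{main}) follows.

\smallskip
{\bf 6. Convex sets.} Let $D$ contain the ball $|x|\le\rho_0$; the origin can be moved to arrange this. Choose $\delta_n$ so that, in addition, $\delta_n\sqrt{nu}\to0$. Put $\varepsilon=\delta_n/\rho_0$ and $D^-=(1-\varepsilon)D$. By convexity, $(D^-)^+\subset D$ and $D^+\subset(1+\varepsilon)D$. So (\ref{main}) gives
$$
\Lambda_n(D^-)-o(1)\le\cR_n(D)\le\Lambda_n(D^+)+o(1).
$$

Let $\theta_0,\dots,\theta_N$ be a chain in $D^+$, with $N$ fixed. The Jacobian matrix of $T$ is $\Id+O(u)$. Hence the chain starting at $(1-3\varepsilon)\theta_0$ consists of the points $(1-3\varepsilon)\theta_k+O(u\delta_n)$, and these lie in $D^-$. By (\ref{gla}), the weights of the two chains differ by $O(\delta_n\sqrt{nu})=o(1)$. By (\ref{short}), $\Lambda_n(D^+)\le\Lambda_n(D^-)+o(1)$. Since $\Lambda_n(D)$ lies between $\Lambda_n(D^-)$ and $\Lambda_n(D^+)$, we get (\ref{main2}). Theorem \ref{t1} is proved.

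\bigskip
{\bf Summary.} We find, up to a factor $1+o(1)$, the minimax noncoverage probability of confidence sets in the whole zone of moderate deviation probabilities. The results cover smooth multidimensional models, for independent samples and for a signal in Gaussian white noise, when the confidence set has two nondegenerate nearest boundary points. The normalized minimax risk is the largest eigenvalue of Jacobi matrices formed by Chernoff affinities. This yields an attainable version of the H\'ajek--Le Cam bound for the whole zone, and explicit transitions of the minimax constant at the scales $n^{-1/3}$ and $n^{-1/4}$.

\end{document}
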